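\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nota}[thm]{Notation}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tF}{\widetilde F}
\newcommand{\mv}[1]{\mathsf{#1}}

\title[The stability of the do-calculus]{Relay experiments, hidden confounding, and the stability of the do-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a system that nearly obeys the rules of causal reasoning must be near a causal Bayesian network. For $n$ variables in a known temporal order, with errors measured in Hellinger distance, the do-calculus loses a factor of order $\sqrt n$. We show that one further rule, a symmetric form of the decomposition of causal effects, reduces the loss to order $\log n$ when the error is small. The rule compares an adaptive experiment on one unit with the same experiment shared between two independent units. If the units may take over from each other $k$ times, the optimal factor is $\Theta(\sqrt{n/k}+\log n)$. No positivity, sparsity, or bound on the alphabets is assumed, and the lower bounds are attained by structural models with hidden confounders. It follows that refuting all causal Bayesian networks at once takes only polylogarithmically more units than refuting the closest one.
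\end{abstract}

\maketitle

\section{Introduction}

A causal Bayesian network (CBN) predicts the result of every intervention from a single list of mechanisms, by the truncated factorization or g-formula \cite{Pearl,Robins}. The rules of the do-calculus \cite{Pearl} follow from this factorization. Working in a free Markov category, Yin and Zhang \cite{YZ} isolated two rules that involve no conditioning, decomposition and screening-off. They showed that for positive distributions these rules entail the factorization in turn, and with it the full calculus. So the existence of modular mechanisms is characterized by equations that mention only the outcomes of experiments. This characterization is exact, whereas real systems have some hidden confounding and equations can be checked only up to an error. The derivation uses the rules once for each variable, so the errors may accumulate.

In this paper we determine how much of the characterization survives. We consider $n$ variables in a known temporal order and measure errors in Hellinger distance. There are confounded models in which every instance of Pearl's rules for the complete graph holds to within $O(n^{-1/2})$, although no CBN comes close to the model. Our main result is that a single rule repairs this. Decomposition says that an experiment may be handed over, once, from one unit to a fresh one. The \emph{relay rule} says that it may be handed back and forth between two units. If this rule holds to within a small $\eps$ in all adaptive experiments, then one CBN predicts all adaptive experiments to within $O(\eps\log n)$. The logarithm is necessary, and we find the optimal factor for every number of handovers. We also show that the equivalence in \cite{YZ} between the specialized and the full do-calculus is not robust.

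The $\sqrt n$ upper bound for a single handover is a consequence of known subadditivity properties of the Hellinger distance \cite{Jayram,DP}. Bounds of this kind add up one error for each variable, as do the approximate implications of \cite{Kenig} for $d$-separation. Raginsky \cite{Raginsky} measures the failure of a single exchange of action and observation by directed information. Acharya et al.\ \cite{ABDK} test and learn models on graphs with bounded in-degree and bounded confounded components. Our theorem is closer in kind to the stability of nearly additive set functions \cite{KR}, the linearity test \cite{BLR}, and the product test \cite{HM}. The new difficulty is that each mechanism may depend on the entire past, and that different experiments visit different pasts. We know of no earlier bound in this setting with a loss that is subpolynomial in $n$.

Section \ref{sec:sys} sets up systems and experiments, and Section \ref{sec:relay} introduces the relay rule and states the main theorem. The proof occupies Section \ref{sec:proof}. In Section \ref{sec:reach} we prove the matching lower bounds, compare the calculi, and draw consequences for testing and for sparse graphs.

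\section{Systems and experiments}\label{sec:sys}

\subsection{Sequential systems}

Fix finite nonempty sets $X_1,\dots,X_n$, with $n\ge2$, and write $X_{<i}=X_1\times\dots\times X_{i-1}$. The variables are generated in order. Each one is either \emph{set} by the experimenter or \emph{watched}, that is, left to take its natural value.

\begin{defn}
A \emph{history} before step $i$ is a pair $(S,x)$, where $x\in X_{<i}$ and $S\subseteq\{1,\dots,i-1\}$ is the set of watched steps. A \emph{system} $F$ assigns to each such history a probability law $F_i(S,x)$ on $X_i$. A \emph{CBN} is a system $\kappa$ whose laws $\kappa_i(x)$ do not depend on $S$.
\end{defn}

Thus CBNs are taken on the complete directed acyclic graph (DAG) of the order, which includes the CBNs on all of its subgraphs. When the run $x$ is understood and $S\subseteq\{1,\dots,n\}$, we write $F_i(S)$ for $F_i(S\cap\{1,\dots,i-1\},x_{<i})$. The causal effects of a system are
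\[
P(x_S\mid do(x_{S^c}))=\prod_{i\in S}F_i(S)(x_i).
\]
Every family of interventional distributions in which interventions have no effect on earlier variables has this form, by the chain rule. For a CBN the formula is the truncated factorization.

\begin{exam}
A \emph{structural model} is a family of random functions $R_i:X_{<i}\to X_i$ with an arbitrary joint law. Dependence among them is hidden confounding. A draw of the family is a \emph{unit}. The model defines a system: $F_i(S,x)$ is the law of $R_i(x)$ given that $R_j(x_{<j})=x_j$ for all $j\in S$, and is arbitrary if this event is null.
\end{exam}

An \emph{experiment} is a possibly randomized procedure that, at each step and in view of the past, either sets $x_i$ to a value of its choice or watches it. Its \emph{transcript} is the final pair $(S,x)$. For probability vectors put $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $d^2=2-2\sum\sqrt{PQ}$, and the last sum is called the \emph{affinity}.

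\begin{defn}
The distance $d(F,F')$ between two systems is the supremum, over all experiments, of the distance between the two laws of the transcript. We put
\[
\delta(F)=\min\{d(F,\kappa):\kappa\text{ is a CBN}\}.
\]
\end{defn}

An experiment is a mixture of finitely many deterministic ones. If its random seed is appended to the transcript, then $d^2$ becomes the average of $d^2$ over the seeds. So deterministic experiments attain the supremum, and the bound $d(F,F')$ also covers any private records kept by the experimenter. The minimum defining $\delta(F)$ exists by compactness.

\begin{nota}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. No constant depends on $n$ or on the sets $X_i$. The base of $\log$ is $2$.
\end{nota}

\subsection{Hellinger distance on a tree}

A \emph{process} $P$ on a finite rooted tree is given by a law $P_h$ on the children of each inner node $h$. Let $P(h)$ be the probability of visiting $h$, and let $d(P,Q)$ be the distance between the laws of the leaves. A \emph{cost} is a function $c\ge0$ on the inner nodes. We write $P[c]=\sum_hP(h)c(h)$, and $P^*[c]$ for the largest value of this expected cost when the process is started from an arbitrary node.

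An inequality of the first kind below is due to Jayram \cite{Jayram}. The other two rest on the standard proof of Carleson's embedding theorem for martingales.

\begin{lem}\label{lem:tree}
Let $P$, $Q$ be processes on the same tree and let $c_0(h)=d(P_h,Q_h)^2$. Then
\begin{equation}\label{eq:chain}
d(P,Q)^2=\sum_h\sqrt{P(h)Q(h)}\,c_0(h),
\end{equation}
and
\begin{itemize}
\item[(a)] $d(P,Q)^2\le10\,P[c_0]$.
\end{itemize}
Suppose further that, from every starting node, the two processes are within distance $\eta\le1/10$. Then
\begin{itemize}
\item[(b)] $P^*[c_0]\le3\eta^2$ and $P[c_0]\le3\,d(P,Q)^2$;
\item[(c)] $Q[c]\le2P[c]+32\eta^2P^*[c]$ for every cost $c$.
\end{itemize}
\end{lem}

\begin{proof}
Replacing a node $h$ by its children lowers the affinity by $\frac12\sqrt{P(h)Q(h)}\,c_0(h)$. This gives (\ref{eq:chain}).

For (a), let $W$ be the set of nodes at which $Q(h)>4P(h)$ holds for the first time along a branch. Let $u$ be the part of the sum (\ref{eq:chain}) over the nodes that are neither in $W$ nor descendants of a node in $W$. Then $u\le2P[c_0]$. By (\ref{eq:chain}) for the tree cut off at $W$,
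\[
u\ge\sum_{h\in W}\bigl(\sqrt{Q(h)}-\sqrt{P(h)}\bigr)^2\ge\tfrac12\sum_{h\in W}\sqrt{P(h)Q(h)}.
\]
Since $d^2\le2$, the rest of the sum is at most $2\sum_{h\in W}\sqrt{P(h)Q(h)}\le4u$. This proves (a).

Next let $c$ be a cost and $b=\max(P^*[c],Q^*[c])$. We claim that
\begin{equation}\label{eq:carl}
\sum_h\bigl(\sqrt{P(h)}-\sqrt{Q(h)}\bigr)^2c(h)\le8b\,d(P,Q)^2.
\end{equation}
Under the mixture $R=(P+Q)/2$, the function $\rho=(P-Q)/(P+Q)$ is a martingale along the branch, and
\[
R\rho^2\le(\sqrt P-\sqrt Q)^2\le2R\rho^2.
\]
The expected cost under $R$ from any node onward is at most $b$. Stopping when $\rho^2$ first exceeds $\lambda$ therefore gives
\[
\sum_{h:\,\rho(h)^2>\lambda}R(h)c(h)\le b\,R(\max\rho^2>\lambda).
\]
Integrate over $\lambda$ and apply Doob's inequality to get $\sum_hR(h)\rho(h)^2c(h)\le4b\,\E_R\,\rho(\text{leaf})^2$. This yields (\ref{eq:carl}).

For $c=c_0$, (\ref{eq:chain}) and (\ref{eq:carl}) give $P[c_0]+Q[c_0]\le(2+8b)\,d(P,Q)^2$. Applying this from every node, we get $b\le(2+8b)\eta^2$. Hence $b\le3\eta^2$ and $2+8b\le3$, which proves (b).

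For general $c$, (\ref{eq:carl}) gives $\sqrt{Q[c]}\le\sqrt{P[c]}+\eta\sqrt{8b}$. Applying this from every node, we get $b\le2P^*[c]$. Squaring now proves (c).
\end{proof}

\section{Decomposition and the relay rule}\label{sec:relay}

Let $u$, $v$, $w$ be disjoint sets of vertices of a DAG. The decomposition rule of \cite{YZ} is
\begin{equation}\label{eq:dec}
P(v,w\mid do(u))=P(v\mid do(u))\,P(w\mid do(u,v)).
\end{equation}
It applies when $u$ meets every proper backward trek from $v$ to $w$. Such a trek is a directed path from $w$ to $v$, or a pair of directed paths from a common source to $v$ and to $w$, that meets $v\cup w$ only at its ends.

In the complete DAG, for nonempty $v$ and $w$, this condition forces $v$ to precede $w$, and forces every variable before the last one in $v$ to lie in $u\cup v$. The right-hand side of (\ref{eq:dec}) then describes an experiment with one handover. We watch $v$ on one unit, impose the result on a fresh unit, and watch $w$ there.

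If $u$, $v$, $w$ partition the variables, a CBN also satisfies the symmetric equation
\begin{equation}\label{eq:relay}
P(v,w\mid do(u))=P(v\mid do(u,w))\,P(w\mid do(u,v)),
\end{equation}
however $v$ and $w$ are interleaved. This identity is familiar from the calculus of factors in \cite{TP} and from directed information \cite{Raginsky}. Like (\ref{eq:dec}), it involves no conditioning. Its right-hand side describes two units that take turns, each receiving by intervention the values produced by the other. We use its adaptive form.

\begin{defn}
A \emph{relay experiment} is an experiment that gives each watched step a label, $1$ or $2$, before seeing its value. The labels are part of the transcript. Let $S_1$, $S_2$ be the two label classes, and let $S^{(i)}$ be the class that contains $i\in S$. A \emph{switch} is a pair of successive watched steps with different labels.

When the experiment is run on a system $F$, the labels are ignored. When it is run on the pair $F*F'$, a step with label $1$ is drawn from $F_i(S_1)$ and a step with label $2$ from $F'_i(S_2)$. The \emph{defect} of $F$ in the experiment is the distance between the laws of the transcript under $F$ and under $F*F$.

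Let $\eps_k(F)$ be the largest defect in a relay experiment that always makes at most $k$ switches, and let $\eps(F)=\eps_n(F)$. The \emph{relay rule} is the statement $\eps(F)=0$.
\end{defn}

By the discussion above, $\eps_1(F)$ bounds the error in every instance of (\ref{eq:dec}) for the complete DAG. It also covers adaptive instances, in which the handover occurs at a stopping time.

\begin{lem}\label{lem:lip}
In every relay experiment, the transcripts of $F*F'$ and $G*G'$ are within $d(F,G)+d(F',G')$. Hence the defects of $F$ and $G$ in any relay experiment differ by at most $3d(F,G)$, and $\eps(F)\le3\delta(F)$.
\end{lem}

\begin{proof}
A relay experiment together with a private simulation of one of its units is an ordinary experiment on the other unit. So we may replace the units one at a time. The second claim follows by the triangle inequality, and the third because a CBN has defect zero.
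\end{proof}

Our main theorem is a converse.

\begin{thm}\label{thm:main}
For every system $F$ and every $1\le k\le n$,
\[
\min\Bigl\{\delta(F),\frac1{\log n}\Bigr\}\lesssim\Bigl(\sqrt{\frac nk}+\log n\Bigr)\,\eps_k(F).
\]
\end{thm}

In particular, there is an absolute constant $c>0$ such that $\delta(F)\lesssim\eps(F)\log n$ whenever $\eps(F)\le c/\log^2n$. For all systems, $\delta(F)\lesssim\eps(F)\log^2n$. Theorem \ref{thm:sharp} shows that the factor in Theorem \ref{thm:main} is optimal for every $k$.

\begin{rem}
In the exact theory the mechanism of a variable is the causal effect of its parents on it, which here is $F_i(\emptyset,x)$. This choice cannot prove the theorem. Consider a system of random signs in which the first watched variable has a small mean $t$ and all later ones are fair. It is within $t$ of the CBN of fair signs. But the laws $F_i(\emptyset,x)$ all have mean $t$, and the CBN they form is at distance of order $\min(1,t\sqrt n)$. We shall instead obtain the mechanisms from the minimax theorem.
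\end{rem}

\section{The existence of approximate mechanisms}\label{sec:proof}

Appending variables with a single value changes neither $\delta$ nor $\eps_k$, so we assume that $n=2^L$. For $0\le\ell\le L$, let $\mathcal P_\ell$ be the partition of $\{1,\dots,n\}$ into $2^\ell$ intervals of equal length. A relay experiment has \emph{level} $\ell$ if, in every run, its labels are constant on each interval of $\mathcal P_\ell$. Let $\eps^{(\ell)}(F)$ be the largest defect at level $\ell$.

\begin{lem}\label{lem:window}
We have $\eps^{(\ell)}(F)\le11\sqrt{\lceil2^\ell/k\rceil}\,\eps_k(F)$.
\end{lem}

\begin{proof}
Group the intervals of $\mathcal P_\ell$ into $p=\lceil2^\ell/k\rceil$ windows of at most $k$ consecutive intervals. Let $F^\circ$ be the system that uses a fresh unit in each window: $F^\circ_i(S)=F_i(S\cap W)$ for $i$ in the window $W$.

Fix a deterministic experiment and regard each window as one step of a tree. For a window $W$, consider the squared distance between the conditional laws of $x_W$ under $F$ and $F^\circ$. Its expectation under $F$ is the squared defect of the experiment with label $1$ before $W$, label $2$ in $W$, and nothing watched afterwards. So it is at most $\eps_1^2$, and Lemma \ref{lem:tree}(a) gives $d(F,F^\circ)\le\sqrt{10p}\,\eps_1$.

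Now fix a deterministic relay experiment of level $\ell$. Given any past, the laws of $x_W$ under $F^\circ$ and $F^\circ*F^\circ$ are those of $F$ and $F*F$ in an experiment that sets this past and then makes fewer than $k$ switches. By (\ref{eq:chain}), the defect of $F^\circ$ is at most $\sqrt p\,\eps_k$. Since $\eps_1\le\eps_k$ and $1+3\sqrt{10}<11$, Lemma \ref{lem:lip} completes the proof.
\end{proof}

\subsection{The linear problem}

The central step concerns vectors attached to histories, with the values $x$ generated by an exact CBN. The idea is to make an experimenter forget which steps were watched, at times that become twice as frequent in each round. Each round costs a bounded number of relay experiments.

\begin{lem}\label{lem:linear}
Let $\kappa$ be a CBN. For each history $(S,x)$ before step $i$, let $f_i(S,x)$ be a point of a compact convex subset $\mathcal C_i$ of a Euclidean space. Let $D_\ell^2$ be the supremum of
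\[
\E\sum_{i\in S}\|f_i(S)-f_i(S^{(i)})\|^2
\]
over the relay experiments of level $\ell$, run on $\kappa$. Then there are functions $g_i:X_{<i}\to\mathcal C_i$ such that every experiment, run on $\kappa$, satisfies
\begin{equation}\label{eq:linear}
\E\sum_{i\in S}\|f_i(S)-g_i(x_{<i})\|^2\le\Bigl(6\sum_{\ell=1}^LD_\ell\Bigr)^2.
\end{equation}
\end{lem}

\begin{proof}
The left-hand side of (\ref{eq:linear}) is continuous and convex in $g$, and is linear in the mixture of deterministic experiments. By the minimax theorem, it suffices to find $g$ for one randomized experiment $\pi$. Let $\mu$ be the law of its transcript. For a family $\varphi$ of functions of histories, put $\|\varphi\|_\mu^2=\E_\mu\sum_{i\in S}\|\varphi_i\|^2$.

For an interval $J$, write $x_{<J}$ for the values before $J$, and $J'$, $J''$ for the first and second halves of $J$. We define several \emph{moves} on $J$. Each is a piece of an experiment that starts knowing only $x_{<J}$ and uses fresh randomness.
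\begin{itemize}
\item The move $\mv A$ draws an internal state for $\pi$ at the start of $J$ from its conditional law given $x_{<J}$, and then follows $\pi$ through $J$. Since $\kappa$ ignores which steps were watched, $(S\cap J,x_J)$ has the law $\mu(\cdot\mid x_{<J})$.
\item The move $\mv O$ watches nothing and sets $x_J$ according to $\mu(\cdot\mid x_{<J})$.
\item The move $\mv B$ is $\mv A$ on $J'$ followed by $\mv A$ on $J''$.
\item The move $\mv H$ is $\mv O$ on $J'$ followed by $\mv A$ on $J''$.
\item The moves $\mv{AO}$, $\mv{BO}$, $\mv{AB}$ choose between the two named moves by a fair coin.
\end{itemize}
Fix $\ell$. To \emph{run} a move $\Lambda$ is to perform it on every $J\in\mathcal P_\ell$ in turn. In every such run, $x$ has the same law as under $\mu$. Moreover,
\begin{equation}\label{eq:indep}
\text{given $x_{<J}$, what happens in $J$ is independent of what happened before $J$.}
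\end{equation}
For $i\in J$ and a set $T$ of steps, define
\[
f_i^\Lambda(T)=\E_\Pi\,f_i\bigl(\Pi\cup(T\cap J)\bigr),
\]
where $\Pi$ has the conditional law, given $x_{<J}$, of the set watched before $J$ in a run of $\Lambda$. Put $g^\ell_i=f^{\mv A}_i(S)$. Then $g^0=f$, while $g_i^L\in\mathcal C_i$ depends only on $x_{<i}$. On $\mu$-null pasts we choose these functions arbitrarily. It is enough to show, for $\ell<L$ and $D=D_{\ell+1}$, that
\begin{equation}\label{eq:step}
\|g^\ell-g^{\ell+1}\|_\mu\le6D.
\end{equation}

Suppose that labels, constant on $J'$ and on $J''$, are attached within the move $\Lambda$. Suppose also that, given $x_{<J}$, the pair $(S_1\cap J,x_J)$ has the law produced by another move $\Lambda'$. By (\ref{eq:indep}), the conditional expectation of $f_i(S)-f_i(S_1)$, given $x_{<J}$ and everything that happens in $J$, is $f_i^\Lambda(S)-f_i^{\Lambda'}(S_1)$. So Jensen's inequality gives, in a run of $\Lambda$,
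\begin{equation}\label{eq:thin}
\E\sum_{i\in S_1}\|f_i^\Lambda(S)-f_i^{\Lambda'}(S_1)\|^2\le D^2.
\end{equation}
Let $\|\cdot\|'$ and $\|\cdot\|''$ denote $\|\cdot\|_\mu$ with the sum restricted to the first halves and to the second halves, respectively.

For the first halves, we apply (\ref{eq:thin}) to the four pairs
\[
(\Lambda,\Lambda')=(\mv A,\mv{AO}),\quad(\mv{AB},\mv{AO}),\quad(\mv{AB},\mv{BO}),\quad(\mv B,\mv{BO}).
\]
In the first and last, a fair coin chooses the label of the whole interval $J$. In the second, $J$ has label $1$ exactly when $\mv A$ is chosen, and in the third, exactly when $\mv B$ is chosen. In every case $J$ has label $1$ with probability $1/2$. Conditionally on this event, $(S\cap J',x_{<J},x_{J'})$ has the same law as under $\mu$, because $\mv A$ and $\mv B$ agree in law on $J'$. Hence $\|f^\Lambda-f^{\Lambda'}\|'\le\sqrt2D$ for each pair. Running $\mv B$ on $\mathcal P_\ell$ is the same as running $\mv A$ on $\mathcal P_{\ell+1}$, so $f^{\mv B}=g^{\ell+1}$ on the first halves. The four pairs connect $\mv A$ to $\mv B$, and therefore
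\[
\|g^\ell-g^{\ell+1}\|'\le4\sqrt2D.
\]

For the second halves, give every $J'$ the label $2$ and every $J''$ the label $1$. Under both $\mv A$ and $\mv B$, the pair $(S\cap J'',x_J)$ has the law $\mu(\cdot\mid x_{<J})$, as it does under $\mv H$. Put $e_i=f_i^{\mv H}(S\cap J'')$. For the pair $(\mv A,\mv H)$, (\ref{eq:thin}) says that $\|g^\ell-e\|''\le D$.

For the pair $(\mv B,\mv H)$, we condition in (\ref{eq:thin}) on $x_{<J''}$ and on what happens in $J''$. This leaves $e_i$ unchanged and averages $f_i^{\mv B}(S)$ to $g_i^{\ell+1}$. The remaining variables $(S\cap J'',x_{<J''},x_{J''})$ have the same law as under $\mu$. By Jensen's inequality again, $\|g^{\ell+1}-e\|''\le D$.

Altogether $\|g^\ell-g^{\ell+1}\|_\mu^2\le32D^2+4D^2$, which is (\ref{eq:step}).
\end{proof}

\subsection{Improving a CBN}

We want to apply Lemma \ref{lem:linear} to the vectors $\sqrt{F_i}$. However, the lemma samples histories from a CBN, and the defects control only the histories that $F$ itself produces. To pass between the two, we first discard the rare histories after which $F$ behaves badly.

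For a history $h$, let $F|h$ be the system on the remaining variables obtained by continuing from $h$. Two systems are \emph{uniformly within} $\eta$ if their continuations from every history are within $\eta$.

\begin{lem}\label{lem:reg}
Let $\kappa$ be a CBN with $d(F,\kappa)\le\delta$. There is a system $\tF$ that is uniformly within $2\delta$ of $\kappa$ and satisfies $d(F,\tF)\le2\eps_1(F)$.
\end{lem}

\begin{proof}
Put $v(h)=d(F|h,\kappa|h)$ and call $h$ \emph{bad} if $v(h)>2\delta$. Let $\tF$ follow $F$ until the first bad history and follow $\kappa$ from then on.

If $h$ or one of its prefixes is bad, then $\tF|h=\kappa|h$. Otherwise, the transcripts of $\tF|h$ and $\kappa|h$ arise from those of $F|h$ and $\kappa|h$ by the same operation: cut at the first bad history and continue with $\kappa$. By data processing they are within $v(h)\le2\delta$.

Fix a deterministic experiment, with law $P$ under $F$. The squared distance between its transcripts under $F$ and $\tF$ is at most $\sum_hP(h)v(h)^2$, where $h$ ranges over the first bad histories. Consider the relay experiment that follows it with label $1$ until such a history $h=(S,x)$ occurs, and then, with label $2$, follows an experiment that attains $v(h)$. Under $F*F$ the continuation is $F|(\emptyset,x)$. An experimenter can reach $(\emptyset,x)$ with certainty, so $F|(\emptyset,x)$ is within $\delta$ of $\kappa|(\emptyset,x)=\kappa|h$. Therefore
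\[
\eps_1(F)^2\ge\sum_hP(h)\,(v(h)-\delta)^2\ge\tfrac14\sum_hP(h)v(h)^2.\qedhere
\]
\end{proof}

We now obtain an inequality with a quadratic error term, in the manner of Kazhdan's argument for approximate representations \cite{Kazhdan}. Put $K=\sqrt{n/k}+L$.

\begin{prop}\label{prop:newton}
There is an absolute constant $C_1\ge1$ such that, if $\delta=\delta(F)\le1/60$, then
\[
\delta\le C_1\bigl(K\eps_k(F)+L\delta^2\bigr).
\]
\end{prop}

\begin{proof}
Choose $\kappa$ with $d(F,\kappa)=\delta$, and take $\tF$ from Lemma \ref{lem:reg}. Let $f_i=\sqrt{\tF_i}$, and let $\mathcal C_i$ be the convex hull of the nonnegative unit vectors in $\mathbb R^{X_i}$. When an experiment is fixed, we denote a system and its process by the same letter. All costs below vanish at the steps that are set.

We first bound $D_\ell$. By Lemma \ref{lem:lip}, applied from each labelled history, $\tF*\tF$ is uniformly within $4\delta$ of $\kappa$. It is therefore uniformly within $6\delta\le1/10$ of $\tF$. Fix a deterministic relay experiment of level $\ell$, and let $c=\|f_i(S)-f_i(S^{(i)})\|^2$. This is the cost $c_0$ for the processes $\tF$ and $\tF*\tF$. So Lemma \ref{lem:tree}(b) gives
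\[
\tF[c]\le3\,\eps^{(\ell)}(\tF)^2,\qquad\tF^*[c]\le108\,\delta^2.
\]
By Lemma \ref{lem:tree}(c), $\kappa[c]\lesssim\eps^{(\ell)}(\tF)^2+\delta^4$. By Lemmas \ref{lem:lip} and \ref{lem:reg}, $\eps^{(\ell)}(\tF)\le\eps^{(\ell)}(F)+6\eps_1(F)$. Summing over the levels with Lemma \ref{lem:window}, we obtain
\[
\Gamma:=6\sum_{\ell=1}^LD_\ell\lesssim\sum_{\ell=1}^L\Bigl(\bigl(1+\sqrt{2^\ell/k}\bigr)\eps_k(F)+\delta^2\Bigr)\lesssim K\eps_k(F)+L\delta^2.
\]

Take $g$ from Lemma \ref{lem:linear}. Since $0\notin\mathcal C_i$, we may define a CBN $\kappa'$ by $\sqrt{\kappa'_i}=g_i/\|g_i\|$. Every unit vector is at most twice as far from $g_i/\|g_i\|$ as from $g_i$. Consider the three costs
\[
c_1=d(\tF_i,\kappa'_i)^2,\qquad c_2=d(\tF_i,\kappa_i)^2,\qquad c_3=d(\kappa_i,\kappa'_i)^2.
\]
In every deterministic experiment we have $\kappa[c_1]\le4\Gamma^2$ by (\ref{eq:linear}), and $\kappa^*[c_2]\le12\delta^2$ by Lemma \ref{lem:tree}(b). Hence $\kappa[c_3]\le8\Gamma^2+24\delta^2$. The same bound holds for $\kappa^*[c_3]$, because neither $\kappa$ nor $c_3$ depends on which earlier steps were watched, and any past values can be set. It follows that $\kappa^*[c_1]\lesssim\Gamma^2+\delta^2$.

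Lemma \ref{lem:tree}(c) now gives $\tF[c_1]\lesssim\Gamma^2+\delta^4$, and Lemma \ref{lem:tree}(a) gives $d(\tF,\kappa')\lesssim\Gamma+\delta^2$. Since $\delta\le d(F,\kappa')\le2\eps_1(F)+d(\tF,\kappa')$, the claim follows.
\end{proof}

The proposition is useful only when $\delta$ is already known to be small. We ensure this by adding the variables one at a time.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta=C_1K\eps_k(F)$. We may assume that $3\theta\le\min\{1/60,\,1/(2C_1L)\}$, since otherwise $1/L\lesssim K\eps_k(F)$.

Let $F^m$ be the system obtained by replacing the variables after the $m$th by variables with a single value, and let $\delta_m=\delta(F^m)$. Then $\eps_k(F^m)\le\eps_k(F)$ and $\delta_1=0$. We also have
\[
\delta_m\le\delta_{m-1}+\eps_1(F).
\]
Indeed, replacing $F_m(S,x)$ by $F_m(\emptyset,x)$ moves $F^m$ by at most $\eps_1(F)$, as one sees by giving the label $2$ to step $m$ alone. Replacing the first $m-1$ steps by an optimal CBN then moves it by at most $\delta_{m-1}$.

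Suppose that $\delta_{m-1}\le2\theta$. Then $\delta_m\le3\theta$, and Proposition \ref{prop:newton} gives $\delta_m\le\theta+\delta_m/2$. So $\delta_m\le2\theta$, and by induction $\delta(F)\le2\theta$.
\end{proof}

\section{The reach of the do-calculus}\label{sec:reach}

\subsection{Lower bounds}

Both terms in Theorem \ref{thm:main} are needed, even when hidden confounding is the only departure from a CBN.

\begin{thm}\label{thm:sharp}
For $n\ge4$, $1\le k\le n$, and $0<\tau\le1$, there is a structural model whose system satisfies
\[
\delta(F)\gtrsim\tau\qquad\text{and}\qquad\eps_k(F)\lesssim\frac{\tau}{\sqrt{n/k}+\log n}.
\]
\end{thm}

We give one example for each term, padding with single-valued variables where necessary. Let $\beta(b)$ be the law of a random sign with mean $b$. A direct computation gives
\begin{equation}\label{eq:sign}
\tfrac16(b-b')^2\le d(\beta(b),\beta(b'))^2\le\tfrac12(b-b')^2\qquad(|b|,|b'|\le1/2).
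\end{equation}

\begin{exam}\label{ex:one}
Let $r=\lfloor n/3\rfloor$ and $t=\tau/(2\sqrt r)$. Take independent hidden signs $U_j$, $U'_j$, $N_j$, where the first two are fair and $N_j$ has mean $t$. The observed variables are $B_1,A_1,Y_1,\dots,B_r,A_r,Y_r$, with the equations
\[
B_j=U'_j,\qquad A_j=U_jU'_jB_j,\qquad Y_j=U_jA_jN_j.
\]
In this model each watched variable is a fresh fair sign, except that $Y_j$ has mean $t$ when both $B_j$ and $A_j$ are watched.

So $F$ and $F*F$ differ only at a step $Y_j$ whose triple contains a switch. By (\ref{eq:chain}), (\ref{eq:sign}), and $\sqrt{PQ}\le(P+Q)/2$, we get $\eps_k(F)\le t\sqrt k\lesssim\tau\sqrt{k/n}$.

On the other hand, watch everything and give the label $2$ exactly to the $Y_j$. Since affinities multiply, the squared defect is
\begin{equation}\label{eq:prod}
d\bigl(\beta(t)^{\otimes r},\beta(0)^{\otimes r}\bigr)^2\ge2-2e^{-rt^2/12}\ge\tau^2/48.
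\end{equation}
By Lemma \ref{lem:lip}, $\delta(F)\gtrsim\tau$.
\end{exam}

The second example adapts the logarithmic quasi-linear map of Kalton and Peck \cite{KP}.

\begin{exam}\label{ex:two}
Let $m=\lfloor\sqrt n\rfloor$ and $t=\tau/(2\ln m)$. Arrange $m^2$ variables in a square, ordered row by row. Each value consists of a \emph{signal} in $\{0,+1,-1\}$ and a \emph{tag} in $\{1,\dots,M\}$. Let $r_i(S)$ be one more than the number of elements of $S$ that precede $i$ in its row.

We first define a system $F$. A watched tag is uniform and independent of everything else. If an earlier signal is nonzero, a watched signal is $0$. Otherwise it is $0$ with probability $1-1/m$, and with probability $1/m$ it is drawn from $\beta(t\ln r_i(S))$.

\emph{The defect is small.} The tags may be treated as part of the experimenter's seed. For a fixed seed, only the run with all signals zero contributes to (\ref{eq:chain}). Let $i_1<i_2<\cdots$ be the watched steps along it. The squared defect is at most
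\[
\frac{t^2}{2m}\sum_s\Bigl(1-\frac1m\Bigr)^{s-1}a_s,\qquad a_s=\ln^2\frac{r_{i_s}(S)}{r_{i_s}(S^{(i_s)})}.
\]
If a row contains $p$ of the first $N$ watched steps, then each label in that row contributes at most $\sum_{j\le p}\ln^2(p/j)\le2p$ to $a_1+\dots+a_N$. Hence $a_1+\dots+a_N\le4N$ for every $N$. Summation by parts gives $\eps(F)^2\le2t^2$.

\emph{No CBN is close.} Let $d(F,\kappa)=\delta\le1/8$. For each row or column $S$, watch $S$ and set every other variable to the signal $0$ with a uniform tag. Let $P$, $Q$ be the resulting processes of $F$, $\kappa$. For a vector $z$ of tags, let $h_i(z)$ be the past before step $i$ with these tags and with zero signals. Then $P(h_i(z))\ge M^{1-i}/4$.

Call $z$ \emph{good} for $S$ if $Q(h_i(z))\ge M^{1-i}/16$ for all $i$. The pasts at which this first fails are disjoint events, and each has $(\sqrt P-\sqrt Q)^2\ge M^{1-i}/16$. So a uniform $z$ is good with probability at least $1-16\delta^2\ge3/4$. By (\ref{eq:chain}),
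\[
\delta^2\ge\tfrac18\,\E_z\Bigl[1_{\{z\text{ is good for }S\}}\sum_{i\in S}d\bigl(F_i(S),\kappa_i(h_i(z))\bigr)^2\Bigr].
\]
Add these $2m$ inequalities. For each $i$, the vector $z$ is good for both its row and its column with probability at least $1/2$. The triangle inequality and (\ref{eq:sign}) give
\[
2m\delta^2\ge\frac1{32}\sum_id\bigl(F_i(\text{row}),F_i(\text{column})\bigr)^2\ge\frac{t^2}{192}\sum_{j\le m}\ln^2j\gtrsim m\tau^2.
\]
So $\delta(F)\gtrsim\tau$, uniformly in $M$. This is also true if $\delta(F)>1/8$.

\emph{Realization by confounding.} Take independent hidden uniform tags $U_i$. Let the natural tag at step $i$ be $U_i$, and generate the signal as above, with $S$ replaced by the set of $j<i$ whose tag equals $U_j$. This is a structural model. In any experiment it can be coupled to agree with $F$ unless some tag that was set equals the corresponding $U_j$, which has probability at most $n/M$. Its distance from $F$ is thus at most $\sqrt{2n/M}$. By Lemma \ref{lem:lip}, for large $M$ it satisfies $\delta\gtrsim\tau$ and $\eps\lesssim\tau/\log n$.
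\end{exam}

Theorem \ref{thm:sharp} follows by using Example \ref{ex:one} when $\sqrt{n/k}\ge\log n$ and Example \ref{ex:two} otherwise.

The first example also allows us to compare the calculi. Pearl's rules, with their additional conditioning sets, do not avoid the loss of $\sqrt n$. Nor do they follow robustly from the specialized rules of \cite{YZ}, namely independence, screening-off, and decomposition.

\begin{prop}\label{prop:calculi}
Consider the model of Example \ref{ex:one} with $\tau=1$, so that $t\lesssim n^{-1/2}$ and $\delta(F)\gtrsim1$.
\begin{enumerate}
\item Every instance of Pearl's three rules for the complete DAG holds to within $t$, for all values of the intervened and conditioning variables.
\item Let $G$ have the edges $B_j\to A_j\to Y_j$, and $Y_j\to B_l$ for $j<l$. Every instance of the specialized rules for $G$ holds to within $t$, but an instance of Pearl's second rule for $G$ fails by at least $1/7$.
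\end{enumerate}
\end{prop}

\begin{proof}
Under every intervention the watched variables are independent. So conditioning has no effect, and Pearl's first rule and the independence rule hold exactly.

For (1), consider an instance of the second or third rule, with outcomes $w$ and with $v$ the set whose intervention is exchanged or deleted. Adjacent vertices are never $d$-separated. In the third rule this forces $w$ to precede $v$, and the rule is then exact. In the second rule it forces $v$ to precede $w$. The two sides differ only at those $Y_j\in w$ with $B_j$ or $A_j$ in $v$, and there is at most one such $j$.

For (2), screening-off is exact because each structural equation involves only hidden variables and parents in $G$. The two sides of (\ref{eq:dec}) differ only at those $Y_j\in w$ for which $\{B_j,A_j\}$ misses $u$ and meets $v$. If $j<l$ were two such indices, the path $Y_j\to B_l\to A_l$ would contain a proper backward trek that avoids $u$. So there is at most one.

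Finally, let $A$, $B$, $Y$ be the sets of all $A_j$, $B_j$, $Y_j$. When the edges leaving $A$ are deleted, $B$ $d$-separates $A$ from $Y$. So Pearl's second rule asserts that $P(Y\mid A,B)=P(Y\mid do(A),B)$. By (\ref{eq:prod}), these laws are at distance at least $1/7$.
\end{proof}

\subsection{Detecting confounding}

Let $N(F)$ be the least number of independent copies of a system with which some procedure rejects with probability at least $2/3$ when the system is $F$, and with probability at most $1/3$ when it is any CBN. The procedure may be designed for $F$, and may interleave its experiments on the copies in any adaptive way. Although the CBNs have exponentially many parameters, one repeated relay experiment is nearly optimal.

\begin{cor}\label{cor:test}
If $\delta=\delta(F)>0$, then
\[
\frac1{9\delta^2}\le N(F)\lesssim\frac1{\eps(F)^2}\lesssim\frac{\log^2n}{\delta^2}+\log^4n.
\]
\end{cor}

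\begin{proof}
The last inequality is Theorem \ref{thm:main} with $k=n$.

For the first, let $\kappa$ be a closest CBN and put $a(h)=1-d(F|h,\kappa|h)^2/2$. This is the least affinity that an experiment can attain from $h$. Setting the next variable does not decrease $a$, and watching it gives $\sum_y\sqrt{F_i(y)\kappa_i(y)}\,a(hy)\ge a(h)$. By backward induction, the affinity of any procedure on $N$ copies is at least the product of their values of $a$. At the start this product is $(1-\delta^2/2)^N\ge1-N\delta^2/2$. A successful test has affinity at most $2\sqrt2/3<17/18$, so $N\ge1/(9\delta^2)$.

For the middle inequality, take a relay experiment with defect $\eps(F)$, and let $P$, $Q$ be its laws under $F$, $F*F$. Put $\rho=(P-Q)/(P+Q)$, with $0/0=0$. Run the experiment once on one copy and once on a pair of copies, and let $Z$ be the first value of $\rho$ minus the second. Repeat this $M$ times, and reject if $(\sum Z_j)^2>3\sum Z_j^2$.

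Under any CBN the $Z_j$ are independent and symmetric. Markov's inequality, conditionally on their absolute values, bounds the probability of rejection by $1/3$. Under $F$ we have
\[
\E Z=\Delta:=\sum\frac{(P-Q)^2}{P+Q}\ge\eps(F)^2,\qquad\E Z^2\le2\Delta.
\]
Hence $\sum Z_j\ge M\Delta/2$ and $\sum Z_j^2\le12M\Delta$, except with probability $8/(M\Delta)+1/6$. So the test succeeds once $M\Delta>144$.
\end{proof}

\subsection{Sparse graphs}

Theorem \ref{thm:main} lets each mechanism depend on all earlier variables. When the in-degrees and the alphabets are bounded, a simpler argument keeps the graph. It combines the covering interventions of \cite{ABDK} with the following consequence of the product test \cite[Theorem 1]{HM}. Suppose that a unit vector in a finite tensor product of finite-dimensional Hilbert spaces is within $\eps$ of a product unit vector across every bipartition of the factors. Then it is within $O(\eps)$ of a fully product unit vector, with an absolute implied constant.

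\begin{prop}
Let $G$ be a DAG compatible with the order and of in-degree at most $s$, and let $|X_i|\le q$ for all $i$. Let $F$ come from a structural model, with arbitrary confounding, in which each $R_i$ is a function of the parents of $i$ in $G$. Then some CBN $\kappa$ on $G$ satisfies
\[
d(F,\kappa)\lesssim(2q)^s\log(2nq^s)\,\eps(F).
\]
\end{prop}

\begin{proof}
A \emph{query} is a vertex together with values for its parents. A \emph{design} watches a set $I$ that contains no edge and sets the other variables to fixed values. It thus asks one query for each $i\in I$. Choose the values uniformly, mark each vertex with probability $1/2$, and let $I$ consist of the marked vertices with no marked parent. Each of the at most $nq^s$ queries is asked with probability at least $\frac12(2q)^{-s}$. So some $M\lesssim(2q)^s\log(2nq^s)$ designs ask them all. Assign each query to one design that asks it.

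Let $P$ be the law of the answers in a design. For every bipartition of $I$, the corresponding relay experiment shows that $P$ is within $\eps(F)$ of the product of its two marginals. Apply the product test to $\sqrt P$ and take absolute values of the coordinates. This gives a product law within $O(\eps(F))$ of $P$. Define $\kappa$ on each query by the corresponding factor in its assigned design.

Now run any experiment on $M$ independent units, sending each watched step to the unit of its design. Splitting off one unit at a time, as in Lemma \ref{lem:lip}, changes the transcript by at most $(M-1)\eps(F)$. The new transcript is a function of the seed and of one independent sample from each design. Replacing these samples by samples from the product laws costs $O(M\eps(F))$ and produces the transcript of $\kappa$.
\end{proof}

\section{Conclusion}

The decomposition rule of \cite{YZ} and the relay rule have the same exact models among sequential systems, but they behave very differently under error. Weak confounding that is spread over many variables can escape every instance of decomposition, and every instance of Pearl's rules for the complete DAG. The relay rule detects any departure from the CBNs with a polylogarithmic loss, and for small departures the loss is exactly of order $\log n$.

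Some questions remain. When $\eps(F)$ exceeds $c/\log^2n$, our upper bound has one more logarithm than our lower bound, and we do not know whether the minimum in Theorem \ref{thm:main} can be replaced by $\delta(F)$. The proof uses adaptive experiments in an essential way, and it is open whether the static equation (\ref{eq:relay}) is similarly stable for static interventions. Finally, a graph with hidden variables factorizes over its confounded components \cite{TP}. A version of Theorem \ref{thm:main} for that factorization would have to handle components that are interleaved in time.

\end{document}
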